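# Semi-Cyclic Gradient Descent Contracts at Least as Fast as Federated Averaging up to an Exact Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

This report determines the learning rates at which semi-cyclic gradient descent (SCGD) is guaranteed to contract at least as fast as Federated Averaging (FedAvg) on the same problem. Consider $n$ devices with $L$-smooth, possibly non-convex, quadratic losses, each taking $E$ local steps of size $\eta\le 1/L$. For $n\le3$, stability of FedAvg always implies stability of SCGD, with a rate per round that is no worse. For $n\ge6$, this guarantee holds if and only if $(1-\eta L)^E\ge\cos(2\pi/n)$. We also find the thresholds for $n=4,5$. If the order may change between cycles, the exact threshold is $\cos(\pi/n)$. This last result comes from a sharp extension of the Bhatia–Kittaneh–Drury singular value inequality from two matrices to $n$ matrices.

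## 1 Introduction

A server can use $n$ devices in parallel and average their models, as in FedAvg ([McMahan et al., 2016]). It can also pass a single model through them in turn, as in SCGD, which suits devices that become available in a daily pattern ([Eichner et al., 2019]). By comparing upper bounds, [Ma, 2020] argues that SCGD is preferable when the learning rate is small enough.

Appendix C of [Ma, 2020] contains a comparison of another kind. Three devices multiply a scalar parameter by $1.44$, $1.44$ and $0.16$. FedAvg applies the mean of these numbers and diverges, while SCGD applies their product and converges. For nonnegative scalars the opposite outcome is impossible, by the arithmetic–geometric mean (AM–GM) inequality. This suggests a question: *in higher dimension, with the same data, learning rate and number of local steps, must SCGD converge whenever FedAvg does, and at least as fast?*

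For quadratic losses we answer this for every $n$. The answer depends only on $n$ and $(1-\eta L)^E$, and not on the dimension or the strong convexity constant. It rests on two inequalities for positive semidefinite matrices $M_1,\dots,M_n$ with mean $\bar M$:

$$M_j\succeq\cos(\pi/n)\,\lambda_k(\bar M)\,I\ \text{ for all } j\quad\Longrightarrow\quad s_k(M_n\cdots M_1)\le\lambda_k(\bar M)^n\qquad(n\ge2),$$

$$M_j\succeq\cos(2\pi/n)\,\|\bar M\|\,I\ \text{ for all } j\quad\Longrightarrow\quad \rho(M_n\cdots M_1)\le\|\bar M\|^n\qquad(n\ge6).$$

Here $\lambda_k$ and $s_k$ denote the $k$-th largest eigenvalue and singular value, $\rho$ is the spectral radius, and $\|\cdot\|$ is the operator norm. Neither cosine can be lowered.

**Structure of Report** Section 2 reduces both algorithms to matrices and reviews earlier work. Section 3 proves the two thresholds and bounds the loss beyond them. Section 4 gives numerical values and a small example. The appendices contain the proofs of the lemmas and the constructions showing sharpness.

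## 2 Setup and Related Works

Device $j$ holds a loss $f_j:\mathbb R^d\to\mathbb R$, and the objective is $F=\frac1n\sum_{j=1}^nf_j$, with $n\ge2$. When a device receives the model, it performs $E$ updates $\theta\leftarrow\theta-\eta\nabla f_j(\theta)$. If $f_j$ is quadratic with Hessian $A_j$, this local training is an affine map with linear part

$$M_j:=(I-\eta A_j)^E.$$

We call an affine iteration *stable* if its linear part has spectral radius below one. Equivalently, it converges to a limit that does not depend on the initial point.

**Federated Averaging (FedAvg)** In each round, all devices train from the current model and the server averages the results. The linear part is $\bar M:=\frac1n\sum_jM_j$, so the rate per round is $q:=\|\bar M\|$. If each round instead uses a fresh uniform sample of devices, the expected linear part over $T$ rounds is still $\bar M^T$. By Jensen's inequality, full participation is therefore the strongest competitor.

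**Semi-Cyclic Gradient Descent (SCGD)** In each round, one device trains and its result becomes the current model. A cycle of $n$ rounds visits every device once. In the order $1,\dots,n$, its linear part is $P:=M_n\cdots M_1$, and the rate per round is $\rho(P)^{1/n}$.

[Li and Lyu, 2025] compare convergence bounds for sequential and parallel training over function classes. [Kim et al., 2025] show how concave components can harm a fixed order. For small steps, [Rajput et al., 2022] prove a contraction bound for a cycle followed by its reversal. Our comparison is made instance by instance, with no loss in the rate.

**Matrix AM–GM Inequalities** For two positive semidefinite matrices, [Bhatia and Kittaneh, 2000] proved $\|M_2M_1\|\le\|\bar M\|^2$ and asked whether $s_k(M_2M_1)\le\lambda_k(\bar M)^2$ for every $k$. This was proved by [Drury, 2012].

For more factors, [Recht and Ré, 2012] used harmonic frames to show that a single product can be exponentially too large. They conjectured an inequality for the *average over all orders*, which [Lai and Lim, 2020] disproved. [Yun et al., 2021] proposed restricting the averaged inequality to well-conditioned matrices. As reported in [arXiv:2612.12053], [Peng, 2026] proved it for step sizes up to order $1/n^2$.

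A bound on the average does not control any particular order. Theorem 3.4 bounds every order and every singular value, and gives the exact range in which this is possible. Averaging it recovers the $1/n^2$ result, and setting $n=2$ recovers Drury's theorem. Our proofs use neither.

### 2.1 Assumptions

**Assumption 2.1** (Smooth quadratic components). *Each loss has the form $f_j(\theta)=\frac12\theta^\top A_j\theta-g_j^\top\theta$, where $A_j$ is symmetric and $\|A_j\|\le L$. The learning rate satisfies $0<\eta\le1/L$.*

Concave components are allowed. The assumption gives

$$M_j\succeq mI,\qquad m:=(1-\eta L)^E\in[0,1).$$

Conversely, every real symmetric $M_j$ with spectrum in $[m,2-m]$ comes from such a loss. Take $A_j=(I-M_j^{1/E})/\eta$ and note that $2-m\le(1+\eta L)^E$ by convexity. This loss is strongly convex if $M_j\prec I$.

**Assumption 2.2** (Stability of FedAvg). *$q<1$.*

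Bernoulli's inequality gives $\bar M\succeq I-\eta E\nabla^2F$, so Assumption 2.2 makes $F$ strongly convex. Hence our counterexamples satisfy the assumptions that [Ma, 2020] places on the losses.

## 3 Main Results

### 3.1 Main Lemmas

In the first two lemmas, $M_1,\dots,M_n$ are arbitrary Hermitian matrices with mean $\bar M$ and product $P=M_n\cdots M_1$.

**Lemma 3.1.** *If $M_j\succeq\cos(\pi/n)I$ for all $j$, then there is a matrix $Z$ such that*

$$P^*P-I\preceq2n\,Z^*(\bar M-I)Z.$$

*Proof.* See Appendix A. □

The next lemma describes exactly which large eigenvalues a cycle can have. Write $\omega=e^{2\pi\mathrm i/n}$.

**Lemma 3.2.** *Let $c\ge0$, $\beta>0$, and $\zeta\in\mathbb C$ with $|\zeta|>c$. The following are equivalent.*

1. *In some dimension there are Hermitian matrices $M_j\succeq cI$ with $\bar M\preceq(c+\beta)I$ such that $\zeta^n$ is an eigenvalue of $P$.*
2. *There are $t_0,\dots,t_{n-1}\in[0,\beta]$ such that*

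$$\sum_{k=0}^{n-1}\frac{t_k}{\zeta\omega^k-c}=1.\tag{1}$$

*The matrices in the first statement may be taken real.*

*Proof.* See Appendix B. □

Define

$$c_n:=\begin{cases}0&n=2,\\ 1-2\sin\frac{\pi}{2n}&n=3,4,5,\\ \cos\frac{2\pi}{n}&n\ge6.\end{cases}\tag{2}$$

Note that $c_3=0$. We write $[x]_+=\max\{x,0\}$.

**Lemma 3.3.** *Let $n\ge3$ and $w(\psi)=(1-c_n)/(e^{\mathrm i\psi}-c_n)$. For every real $\phi$ there is a real $a$ such that*

$$\sum_{k=0}^{n-1}\Big[\operatorname{Re}\big((1+\mathrm ia)\,w(\phi+2\pi k/n)\big)\Big]_+\le1.$$

*Proof.* See Appendix C. □

### 3.2 Non-Asymptotic Analysis with Arbitrary Orders

Here each cycle may use its own order. Let $P_1,\dots,P_K$ be the linear parts of the first $K$ cycles, which together take $T=nK$ rounds.

**Theorem 3.4.**

*(a) Let $M_1,\dots,M_n$ be positive semidefinite. If $M_j\succeq\cos(\pi/n)\lambda_k(\bar M)I$ for all $j$, then*

$$s_k(M_n\cdots M_1)\le\lambda_k(\bar M)^n.$$

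*(b) Under Assumptions 2.1 and 2.2, suppose that*

$$(1-\eta L)^E\ge\cos(\pi/n).\tag{3}$$

*Then for all $K$, all orders and every unitarily invariant norm,*

$$|||P_K\cdots P_1|||\le|||\bar M^{\,T}|||.$$

*(c) If $0<\eta\le1/L$ and (3) fails, some two-dimensional instance satisfies Assumptions 2.1 and 2.2 and has $\|P\|>1$. On it, SCGD is unstable when it alternates between one order and its reversal. There is also an instance with strongly convex components and $\|P\|>q^n$.*

*Proof.* (a) If $\lambda_k(\bar M)=0$, then every $M_j$ vanishes on $\ker\bar M$, which has codimension at most $k-1$. Thus $s_k(P)=0$.

Otherwise, rescale so that $\lambda_k(\bar M)=1$ and take $Z$ from Lemma 3.1. Consider the vectors $x$ for which $Zx$ is orthogonal to the first $k-1$ eigenvectors of $\bar M$. They form a subspace of codimension at most $k-1$, on which the lemma gives $\|Px\|\le\|x\|$. The min–max principle yields $s_k(P)\le1$.

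(b) Since $\lambda_k(\bar M)\le q<1$, part (a) applies to every $k$ and every order. Horn's inequality $\prod_{k\le r}s_k(XY)\le\prod_{k\le r}s_k(X)s_k(Y)$ then gives

$$\prod_{k\le r}s_k(P_K\cdots P_1)\le\prod_{k\le r}\lambda_k(\bar M)^{T},\qquad r=1,\dots,d.$$

These product inequalities imply the same inequalities for partial sums, and hence for all unitarily invariant norms ([Bhatia, 1997], Chapters II–IV).

(c) See Appendix D. □

**Remark.** Part (a) compares the algorithms mode by mode. The $k$-th largest contraction factor of one SCGD cycle is at most that of $n$ FedAvg rounds, although FedAvg uses $n$ times as many local updates.

**Heterogeneity of Data Distribution** The Hessians may differ arbitrarily, and the vectors $g_j$ play no role in the contraction. If all losses are stationary at a common point $\theta^*$, as in noiseless regression, the errors of the two methods are exactly $P_K\cdots P_1(\theta^0-\theta^*)$ and $\bar M^T(\theta^0-\theta^*)$. The operator norm in (b) then compares worst-case errors, and the Frobenius norm compares mean square errors from an isotropic start. Without a common stationary point, the methods can also have asymptotic errors, which we do not compare.

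### 3.3 Asymptotic Analysis with a Fixed Order

When the order never changes, the long-run rate is governed by $\rho(P)$, and a larger learning rate is allowed.

**Theorem 3.5.** *Let $c_n$ be given by (2).*

*(a) If Hermitian matrices satisfy $M_j\succeq c_n\|\bar M\|I$ for all $j$, then $\rho(M_n\cdots M_1)\le\|\bar M\|^n$.*

*(b) Under Assumptions 2.1 and 2.2, suppose that*

$$(1-\eta L)^E\ge c_n.\tag{4}$$

*Then SCGD is stable in every fixed order, and $\rho(P)^{1/n}\le q$. For $n\le3$, condition (4) always holds.*

*(c) If $0<\eta\le1/L$ and (4) fails, some two-dimensional instance satisfies Assumptions 2.1 and 2.2 and has $\rho(P)>1$. For $n\ge6$, there is also an instance with strongly convex components and $\rho(P)^{1/n}>q$.*

*Proof.* (a) The case $n=2$ follows from Theorem 3.4, and the case $\bar M=0$ is trivial. Let $n\ge3$, write $c=c_n$, and rescale so that $\|\bar M\|=1$.

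Suppose $\rho(P)>1$, and consider

$$M_j(r)=cI+r(M_j-cI),\qquad 0\le r\le1.$$

The spectral radius of their product is continuous in $r$ and equals $c^n<1$ at $r=0$. So for some $r\in(0,1)$ the product has an eigenvalue $e^{\mathrm in\phi}$ with $\phi$ real. Lemma 3.2 with $\beta=r(1-c)$ gives weights $\tilde t_k\in[0,r]$ such that

$$\sum_k\tilde t_k\,w(\phi+2\pi k/n)=1.$$

Multiply by the number $1+\mathrm ia$ from Lemma 3.3 and take real parts. This gives $1\le r$, a contradiction.

(b) We have $M_j\succeq mI\succeq c_nqI$, so (a) applies.

(c) See Appendix D. □

**Choice of Learning Rate** As $n\to\infty$, conditions (3) and (4) become, respectively,

$$\eta EL\le(1+o(1))\frac{\pi^2}{2n^2}\qquad\text{and}\qquad\eta EL\le(1+o(1))\frac{2\pi^2}{n^2}.$$

Keeping the order fixed is therefore asymptotically worth a factor of four. For comparison, the analysis of [Ma, 2020], which covers non-quadratic losses, needs $\eta EL=\mathcal O(\mu/(nL))$ for a $\mu$-strongly convex objective. Our conditions do not involve $\mu$.

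**Other Local Solvers** Part (a) of each theorem uses only symmetry and a lower bound on $M_j$. It therefore covers device-dependent $\eta$ and $E$, as well as proximal steps $M_j=(I+\eta A_j)^{-1}$ with $\eta L<1$. For $C^2$ losses with a common stationary point, it compares the linearizations at that point.

**Beyond the Threshold** Lemma 3.2 also shows how much SCGD can lose when (4) fails.

**Corollary 3.6.** *Let $m>0$ and $0<b<2$. If $M_j\succeq mI$ for all $j$ and $\bar M\preceq m(1+b/n)I$, then*

$$\rho(P)\le\frac{2+b}{2-b}\,m^n.$$

*Under these hypotheses, no smaller constant works for all $n$.*

*Proof.* Rescale to $m=1$, and let $\lambda=\zeta^n$ be an eigenvalue with $|\lambda|>1$. For $|z|>1$, the quantity $\operatorname{Re}\frac{z+1}{z-1}$ is positive and exceeds $2\operatorname{Re}\frac1{z-1}$. Hence (1), with $c=1$ and $\beta=b/n$, gives

$$2\le\frac bn\sum_k\operatorname{Re}\frac{\zeta\omega^k+1}{\zeta\omega^k-1}=b\operatorname{Re}\frac{\lambda+1}{\lambda-1}\le b\,\frac{|\lambda|+1}{|\lambda|-1}.$$

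The equality follows by expanding in powers of $1/\zeta$. Rearranging proves the bound.

For sharpness, take $1<\lambda<\frac{2+b}{2-b}$ and $\zeta=\lambda^{1/n}$. For fixed $N$, as $n\to\infty$,

$$\frac bn\sum_{|k|\le N}\frac1{\zeta\omega^k-1}\longrightarrow\sum_{|k|\le N}\frac b{\log\lambda+2\pi\mathrm ik}.$$

Both sides are real. By the partial fraction expansion of $\coth$, the right side tends to $\frac b2\frac{\lambda+1}{\lambda-1}>1$ as $N\to\infty$. For large $N$ and then large $n$, equal weights $t_k\le b/n$ on $|k|\le N$ therefore solve (1). By Lemma 3.2, the eigenvalue $\lambda$ is attained. □

For large $n$, the worst loss per cycle relative to FedAvg is thus the factor $e^{-b}\frac{2+b}{2-b}=1+\frac{b^3}{12}+\mathcal O(b^5)$, where $b\approx n\eta EL$ if $q$ is close to one. The examples in this corollary use only the one-sided bound $A_j\preceq LI$. Those in Theorems 3.4 and 3.5 satisfy $\|A_j\|\le L$.

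## 4 Numerical Examples

All values in this section come from closed formulas.

**Thresholds** The table lists the smallest admissible value of $(1-\eta L)^E$.

| $n$ | 2 | 3 | 4 | 5 | 6 | 20 |
|---|---|---|---|---|---|---|
| Arbitrary orders | 0 | 0.5 | 0.707 | 0.809 | 0.866 | 0.988 |
| Fixed order | 0 | 0 | 0.235 | 0.382 | 0.5 | 0.951 |

The experiments of [Ma, 2020] use $n=20$ and $E=4$. The corresponding limits are $\eta L\approx0.0031$ for arbitrary orders and $\eta L\approx0.0125$ for a fixed order.

**Four devices** Let $v_1,\dots,v_4$ be unit vectors in the plane at angles $0^\circ,45^\circ,90^\circ,135^\circ$. Take

$$f_j(\theta)=\tfrac12\|\theta\|^2-\tfrac34\langle v_j,\theta\rangle^2,\qquad\eta=L=E=1.$$

Then $M_j=\frac32v_jv_j^\top$ and $\bar M=\frac34I$, so FedAvg converges. However, $\rho(P)=(3/2)^4(1/\sqrt2)^4=81/64$, so SCGD is unstable. This reverses the outcome of Appendix C in [Ma, 2020]. By Theorem 3.5, no such example with three devices exists under Assumption 2.1.

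## 5 Conclusion

For quadratic losses, the comparison of contraction rates is as follows.

- First, in a fixed order, SCGD is guaranteed to inherit the stability and rate of FedAvg exactly when $(1-\eta L)^E\ge c_n$. This is automatic for at most three devices, and $c_n=\cos(2\pi/n)$ for at least six.
- Second, with arbitrary orders the threshold is $\cos(\pi/n)$. Under that condition the comparison holds after every cycle and in every unitarily invariant norm.
- Lastly, the two-matrix singular value AM–GM inequality extends to $n$ matrices, with $\cos(\pi/n)$ as the optimal constant in its hypothesis.

## A Proof of Lemma 3.1

We first prove a scalar inequality. It combines a discrete Wirtinger inequality, of the type in [Fan et al., 1955], with the standard argument for a reverse Cauchy–Schwarz inequality.

For $c<1$, put $\beta=1-c$. For $u=(u_0,\dots,u_n)\in\mathbb R^{n+1}$, define

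$$Y(u)=\sum_{j=1}^n(u_j-cu_{j-1}),\qquad Q(u)=u_n^2-u_0^2+2\sum_{j=1}^nu_{j-1}(u_j-cu_{j-1}).$$

Let $u'=(u_0,\dots,u_{n-1})$. Let $J$ be the $n\times n$ tridiagonal matrix with ones next to the diagonal and with diagonal $(-1,0,\dots,0,-1)$. Then

$$Q(u)=(u_n+u_{n-1})^2+u'^\top(J-2cI)u'.\tag{5}$$

For $k=1,\dots,n$, the sequence $v_j=\sin\big((j+\frac12)k\pi/n\big)$ satisfies

$$v_{j-1}+v_{j+1}=2\cos(k\pi/n)v_j,\qquad v_{-1}=-v_0,\qquad v_n=-v_{n-1}.$$

Hence the eigenvalues of $J$ are $2\cos(k\pi/n)$, for $k=1,\dots,n$.

Now set $c=\cos(\pi/n)$. By (5), $Q\le0$ on the hyperplane $u_n+u_{n-1}=0$. Since $Y(u)=u_n-u_0+\beta\sum_ju_{j-1}$, we also have

$$Q(u+t\mathbf 1)=Q(u)+4tY(u)+2n\beta t^2.$$

Some value of $t$ puts $u+t\mathbf 1$ on the hyperplane, so the minimum over $t$ is nonpositive. That is,

$$Q(u)\le\frac{2}{n\beta}Y(u)^2\qquad\text{for all }u.\tag{6}$$

Given a vector $x_0$, let $x_j=M_jx_{j-1}$ and $G_j=M_j-cI\succeq0$, so that $x_j-cx_{j-1}=G_jx_{j-1}$. Define

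$$z=\frac1{n\beta}\sum_{j=1}^nG_jx_{j-1},\qquad S=\sum_{j=1}^nx_{j-1}^*G_jx_{j-1}.$$

The vector $z$ depends linearly on $x_0$; write $z=Zx_0$. Apply (6) to the real and imaginary parts of each coordinate of $(x_0,\dots,x_n)$ and sum. This gives

$$\|x_n\|^2-\|x_0\|^2+2S\le2n\beta\|z\|^2.$$

On the other hand,

$$0\le\sum_{j=1}^n(z-x_{j-1})^*G_j(z-x_{j-1})=n\,z^*(\bar M-cI)z-2n\beta\|z\|^2+S.$$

Eliminating $S$ and using $c+\beta=1$, we obtain

$$\|Px_0\|^2-\|x_0\|^2\le2n\,z^*(\bar M-I)z.\qquad\square$$

## B Proof of Lemma 3.2

Put $z_k=\zeta\omega^k-c$, which is nonzero because $|\zeta|>c$.

**The first statement implies the second.** Take $x_0\ne0$ with $Px_0=\zeta^nx_0$, and let $x_j=\zeta^{-1}M_jx_{j-1}$. Then $x_n=x_0$, so we may expand $x_j=\sum_k\omega^{jk}\hat x_k$. With $G_j=M_j-cI\succeq0$,

$$G_jx_{j-1}=\zeta x_j-cx_{j-1}=\sum_k\omega^{(j-1)k}z_k\hat x_k.$$

Write $p_k=\|\hat x_k\|^2$. Orthogonality of the Fourier modes gives

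$$S:=\frac1n\sum_jx_{j-1}^*G_jx_{j-1}=\sum_kz_kp_k,\qquad z_kp_k=\frac1n\sum_j\big(\omega^{(j-1)k}\hat x_k\big)^*G_jx_{j-1}.$$

The number $S$ is real and nonnegative. Apply the Cauchy–Schwarz inequality for the form $\frac1n\sum_ja_j^*G_jb_j$ to the second identity:

$$|z_k|^2p_k^2\le\big(\hat x_k^*(\bar M-cI)\hat x_k\big)S\le\beta p_kS.$$

Some $p_k$ is positive, so $S>0$. The numbers $t_k=|z_k|^2p_k/S$ lie in $[0,\beta]$, and

$$\sum_k\frac{t_k}{z_k}=\frac1S\sum_k\bar z_kp_k=1.$$

**The second statement implies the first.** We use a weighted version of the harmonic frames in [Recht and Ré, 2012]. Let $U=\operatorname{diag}(\omega^k)$, $v=(\sqrt{t_k})_k$, and

$$M_j=cI+U^{j-1}vv^*U^{-(j-1)}.$$

Then $M_j\succeq cI$ and $\bar M=cI+\operatorname{diag}(t_k)$. By (1), the vector $x=(v_k/z_k)_k$ satisfies $v^*x=1$. Hence $M_1x=cx+v=\zeta Ux$. It follows that $M_jU^{j-1}x=\zeta U^jx$ for every $j$, so $Px=\zeta^nx$.

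Identifying $\mathbb C^n$ with $\mathbb R^{2n}$ gives real symmetric matrices with the same bounds, whose product still has the eigenvalue $\zeta^n$. □

## C Proof of Lemma 3.3

By periodicity and complex conjugation, assume $0\le\phi\le\pi/n$. Write $c=c_n$ and $\gamma=\frac{1-c}{1+c}$, and parametrize the circle by $\xi=\tan(\psi/2)$. Then

$$\operatorname{Re}w=\frac{\gamma(\gamma-\xi^2)}{\gamma^2+\xi^2},\qquad\operatorname{Im}w=-\frac{\gamma(1+\gamma)\xi}{\gamma^2+\xi^2}.$$

For $p>0$, the choice $a=(p-\gamma/p)/(1+\gamma)$ turns $\operatorname{Re}((1+\mathrm ia)w)$ into

$$h(\xi)=\frac{\gamma(p-\xi)(\xi+\gamma/p)}{\gamma^2+\xi^2},\qquad h(\infty)=-\gamma.$$

This function is positive exactly on $(-\gamma/p,p)$, and

$$1-h(\xi)=\frac{(1+\gamma)\xi^2-\gamma(p-\gamma/p)\xi}{\gamma^2+\xi^2}.\tag{7}$$

Call the $n$ points $\phi+2\pi k/n$ the *nodes*. Let $\tau=\tan(\pi/n)$ and $x_*=\tan(\pi/2n)\le\tau/2$. The consecutive nodes with $k=-1,0,1$ have coordinates $-y,\ x,\ x'$, where

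$$x=\tan\frac\phi2\in[0,x_*],\qquad y=\frac{\tau-x}{1+\tau x}\ge x_*,\qquad x'=\frac{\tau+x}{1-\tau x}\in[\tau,\infty].$$

**Case $n\ge6$.** Here $\gamma=\tau^2\le\frac13$ and $x^2\le\gamma/4$. Choose $p=x'$. Since $\gamma/p\le\tau$, and the node with $k=-2$ has coordinate below $-\tau$, only $x$ and $-y$ can contribute.

- We bound $h(x)$. Since $2\tau x\le\gamma\le1-\gamma$,

$$p-\frac\gamma p=x(1+\gamma)\,\frac{2\tau+(1-\gamma)x}{\tau+(1-\gamma)x-\tau x^2}\le2x(1+\gamma).$$

  Put $D=(1+\gamma)x^2/(\gamma^2+x^2)$. By (7),

$$0\le h(x)\le1-(1-2\gamma)D\le1-\tfrac13D.$$

- We bound $h(-y)$. Let $\ell=py=\frac{\gamma-x^2}{1-\gamma x^2}$. Then $\ell\ge\frac34\gamma\ge\gamma^2$, and

$$h(-y)=\gamma(\gamma-\ell)\,\frac{1+y^2/\ell}{\gamma^2+y^2},\qquad\gamma-\ell=\frac{(1-\gamma^2)x^2}{1-\gamma x^2}.$$

  Because $\ell\ge\gamma^2$, the function $v\mapsto(1+v/\ell)/(\gamma^2+v)$ is nonincreasing for $v\ge0$. Using $y\ge x$ and $x^2/\ell\le\frac13$, we get

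$$0\le h(-y)\le\frac{\gamma(1-\gamma)}{1-\gamma x^2}\cdot\frac43D\le\frac29\cdot\frac{36}{35}\cdot\frac43D=\frac{32}{105}D.$$

Since $\frac{32}{105}<\frac13$, we conclude that $h(x)+h(-y)\le1$.

**Case $n=3,4,5$.** Choose $p=\gamma/y$, so that $h$ is positive exactly on $(-y,\gamma/y)$. We have

$$x'y=\frac{1-r}{1+r},\qquad r=\frac{\cos(2\pi/n)}{\cos\phi}\ge-1.$$

For $n=3,4$, we have $r\le0\le c$. For $n=5$, we have $r\le\cos(2\pi/5)/\cos(\pi/5)=(3-\sqrt5)/2=c$. Thus $x'y\ge\gamma$, and only the node $x$ contributes. By (7), it suffices to prove

$$g:=(1+\gamma)xy+\gamma y^2-\gamma^2\ge0.$$

With $\sigma=\sin(\pi/2n)$, we have $\gamma=\sigma/(1-\sigma)$, and hence $(1+2\gamma)x_*^2=\gamma^2$. So $g=0$ at $x=y=x_*$. Substituting $x=(\tau-y)/(1+\tau y)$ and factoring out this root gives

$$\begin{aligned}(1+\tau y)g&=\gamma\tau y^3-y^2+\tau(1+\gamma-\gamma^2)y-\gamma^2\\&=(y-x_*)\Big(\gamma\tau y^2-(1-\gamma\tau x_*)y+\frac{\gamma^2}{x_*}\Big).\end{aligned}$$

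The quadratic factor has discriminant $\Delta=(1-\gamma\tau x_*)^2-4\gamma^3\tau/x_*$.

- For $n=3,4$, we have $\gamma\ge\frac12$, $\tau\ge2x_*$ and $0\le\gamma\tau x_*\le1$. Hence $\Delta\le0$.
- For $n=5$, we have $\gamma=1/\sqrt5$, $x_*^2=1-2/\sqrt5$ and $\tau=\sqrt5\,x_*$. Hence $\Delta=\frac45-\frac45=0$.

The quadratic factor is therefore nonnegative. Since $y\ge x_*$, we obtain $g\ge0$. □

## D Examples: Divergence of SCGD with Stable FedAvg

We construct $2\times2$ symmetric matrices $N_j$ whose spectra lie in $(m,2-m)$, whose mean has norm one, and whose product $\Pi=N_n\cdots N_1$ has norm or spectral radius above one. We then rescale them.

**A perturbative family.** Fix $c\in(m,1)$ and $u\in\mathbb R^{n+1}$ with $Y(u)=0$, in the notation of Appendix A. Put $y_j=u_j-cu_{j-1}$ and

$$N_j=\begin{pmatrix}1&\epsilon y_j\\ \epsilon y_j&c\end{pmatrix}.$$

Their mean is $\operatorname{diag}(1,c)$, and their eigenvalues tend to $1$ and $c$ as $\epsilon\to0$. Starting from $x_0=(1,\epsilon u_0)$, induction on $j$ gives

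$$N_j\cdots N_1x_0=\Big(1+\epsilon^2\sum_{l\le j}u_{l-1}y_l+\mathcal O(\epsilon^4),\ \ \epsilon u_j+\mathcal O(\epsilon^3)\Big).\tag{8}$$

**Arbitrary orders.** Suppose $m<\cos(\pi/n)$, and choose $c$ strictly between them. By (5), $Q$ is positive definite on the two-dimensional space where $u'$ is a multiple of the top eigenvector of $J$ and $u_n$ is free. This space contains a nonzero $u$ with $Y(u)=0$. For this $u$ and small $\epsilon>0$, (8) gives

$$\|\Pi x_0\|^2-\|x_0\|^2=\epsilon^2Q(u)+\mathcal O(\epsilon^4)>0.$$

Thus $\|\Pi\|>1$.

**Fixed order, $n\ge6$.** Suppose $m<\cos(2\pi/n)$, and choose $c$ strictly between them. Take $u_j=\cos(2\pi j/n)$. Then $Y(u)=0$, $u_n=u_0$, and

$$\Sigma:=\sum_{j=1}^nu_{j-1}y_j=\frac n2\Big(\cos\frac{2\pi}n-c\Big)>0.$$

By (8), $\Pi x_0=(1+\epsilon^2\Sigma)x_0+\mathcal O(\epsilon^3)$. Since $\Pi\to\operatorname{diag}(1,c^n)$, it has a simple eigenvalue $\lambda$ near $1$, with a left eigenvector tending to $(1,0)$. Multiplying by that eigenvector gives $\lambda=1+\epsilon^2\Sigma+\mathcal O(\epsilon^3)$. Thus $\rho(\Pi)>1$ for small $\epsilon>0$.

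**Fixed order, $n=4,5$.** Suppose $m<c_n$, and choose $\beta$ with $2\sin(\pi/2n)<\beta<1-m$. Let $R$ be the rotation by $\pi/n$, and set

$$B=\operatorname{diag}(1+\beta,1-\beta),\qquad N_j=R^{j-1}BR^{-(j-1)}.$$

The mean is $I$, and $\Pi=-(R^{-1}B)^n$. The characteristic polynomial of $R^{-1}B$ is $z^2-2\cos(\pi/n)z+1-\beta^2$. Its value at $z=1$ is $4\sin^2(\pi/2n)-\beta^2<0$, so it has a root above one. Thus $\rho(\Pi)>1$.

**Rescaling.** In each case, set $M_j=rN_j$ with $r<1$ close to one. The spectra stay in $(m,2-m)$, so Section 2.1 provides losses satisfying Assumption 2.1. FedAvg has rate $q=r<1$, while $\|P\|>1$ or $\rho(P)>1$, respectively. In the first case, a cycle followed by its reversal has linear part $P^\top P$, whose spectral radius is $\|P\|^2>1$.

For the perturbative family, we can instead fix $r\in(m/c,1)$ first and then take $\epsilon$ small. The spectra of $M_j=rN_j$ then lie in $(m,1)$, so every component is strongly convex. We still have $\|P\|>q^n$ or $\rho(P)>q^n$, respectively. This proves part (c) of Theorems 3.4 and 3.5. □
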